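# Worst-case complexity of the smoothing Newton method based on the generalized Fischer–Burmeister function for monotone MCPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Chen–Qi–Sun smoothing Newton method with the $p$-norm Fischer–Burmeister function. The problems are monotone mixed complementarity problems of fixed dimension without free variables, with uniform bounds on the data, the Lipschitz constant of the Jacobian and the initial level set. If the smoothing parameter is reset in proportion to the residual, accuracy $\tau$ is reached in $O(\tau^{-(2p-1)-\delta_p})$ iterations, where $\delta_p=\frac12\max\{0,1-3(p-1)^2\}$. For every $p>1$ we construct three-dimensional problems that need $\Omega(\tau^{-(2p-1)})$ iterations. The worst-case exponent is therefore exactly $2p-1$ for $p\ge1+1/\sqrt3$, and it is $3$ for the classical Fischer–Burmeister function. If the Jacobian consistency test is imposed on the smoothing parameter, no uniform iteration bound exists on this class for any $p>1$.

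**Keywords:** Mixed complementarity problem; Generalized FB function; Smoothing Newton method; Iteration complexity; Lower bound

## 1. Introduction

Optimality conditions and many equilibrium models can be written as mixed complementarity problems (MCPs); see [1]. Given $F:\mathbb R^n\to\mathbb R^n$ and bounds $-\infty\le l_i<u_i\le+\infty$, the MCP asks for $x\in[l,u]$ such that
$$\langle F(x),y-x\rangle\ge0\qquad\forall y\in[l,u].$$
The case $[l,u]=\mathbb R^n_+$ is the nonlinear complementarity problem (NCP).

The generalized Fischer–Burmeister (FB) function [2,3],
$$\phi_p(a,b)=\|(a,b)\|_p-a-b,\qquad p>1,$$
turns the MCP into a nonsmooth equation $\Phi(x)=0$. Chen, Pan and Lin [5] solved this equation by the smoothing Newton method of Chen, Qi and Sun [4]. They obtained global and superlinear convergence for uniform $P$-functions.

Their work leaves two questions. First, the method performed better on MCPLIB for $p\in(1,2]$ than for $p>2$, although the convergence theorem does not distinguish these ranges. Second, their implementation omitted the Jacobian consistency test on the smoothing parameter, and they asked whether imposing it would help.

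Iteration bounds are known for other methods. For linear problems, Hotta, Inaba and Yoshise [6] obtained a bound of order $\tau^{-6}\log(1/\tau)$ in the monotone case, and Burke and Xu [7] obtained bounds involving matrix condition measures. Dai et al. [8] recently gave a polynomial path-following smoothing method for symmetric cone programs. For NCPs, Ueda and Yamashita [9] bounded the number of Levenberg–Marquardt steps needed to reach approximate stationarity. Zhang et al. [10] solve monotone variational inequalities with Lipschitz Jacobian on compact sets in $\widetilde O(\tau^{-2/5})$ oracle calls, using variational inequality subproblems. We know of no earlier lower bound, or sharp dependence on $p$, for the method of [4,5] on nonlinear monotone problems.

In this paper we answer both questions in the worst-case sense. We consider monotone MCPs without free variables, with uniformly bounded data, Lipschitz Jacobian and bounded initial level set (Definition 2.1). The boxes used for the lower bounds have dimension at least three, and include a cube and a translated orthant. Let $N_p(\tau)$ be the worst-case number of iterations needed to reach $\|\Phi(x)\|\le\tau$, and put
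$$p_0=1+\tfrac1{\sqrt3}\approx1.577,\qquad \delta_p=\tfrac12\max\{0,\,1-3(p-1)^2\}.$$

- If the smoothing parameter is reset in proportion to the residual, then for small $\tau$ (Theorems 4.1 and 5.1)
$$c\,\tau^{-(2p-1)}\le N_p(\tau)\le C\,\tau^{-(2p-1)-\delta_p}.$$
The bounds match for $p\ge p_0$. For $p<p_0$ a gap of less than $1/2$ remains in the exponent. In particular, every $p\in(1,2]$ has a strictly better worst-case order than every $p>2$.
- If the consistency test is imposed, then $N_p(\tau)=\infty$ for all small $\tau$ and every $p>1$ (Theorem 5.2).

The hard problems are smooth and strongly monotone, with moduli that are not bounded away from zero. Each of them thus satisfies the hypotheses of the convergence theorem in [5]. In the main example, two coordinates run around a closed polygon while a third supplies the decrease required by the line search. Prescribing iterates and then interpolating a function is an idea from Mascarenhas [11] and from Cartis, Gould and Toint [12]. Here the interpolant must also be monotone, and every longer trial step must fail.

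Section 2 fixes the problem class, and Section 3 estimates the derivatives of the smoothing function. Section 4 states the algorithm and proves the upper bound. Section 5 contains the examples.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $a^+=\max\{a,0\}$, $g(a)=\operatorname{sign}(a)|a|^{p-1}$ and $c_p=2-2^{1/p}\in(0,1)$. We write $X\lesssim Y$ if $X\le CY$, where $C$ depends only on $p$, the problem class and the parameters of the algorithm. We write $X\asymp Y$ if $X\lesssim Y\lesssim X$.

## 2. Preliminary

Fix $n$ and a box in which every variable has at least one finite bound. For $\varepsilon\ge0$ let
$$\psi(a,b)=r-a-b,\qquad r=(|a|^p+|b|^p+\varepsilon^p)^{1/p},$$
with the convention $\psi(+\infty,b)=-b$. The operators of [5], which use the nested form of Billups [13], are
$$w_i=\psi(u_i-x_i,-F_i(x)),\qquad \Psi_i(x,\varepsilon)=\psi(x_i-l_i,w_i),\qquad \Phi(x)=\Psi(x,0).\tag{1}$$
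We have $0\le\psi-\phi_p\le\varepsilon$, and $\psi$ is $2$-Lipschitz in each argument. Hence
$$\|\Psi(x,\varepsilon)-\Phi(x)\|\le\kappa\varepsilon,$$
where $\kappa=\sqrt n$ if no variable has two finite bounds, and $\kappa=3\sqrt n$ otherwise.

**Definition 2.1.** Given $L,R>0$, the class $\mathcal M$ consists of the pairs $(F,x^0)$ such that

(a) $F$ is monotone and continuously differentiable on $\mathbb R^n$;

(b) $\|F(0)\|\le L$, $\|F'(0)\|\le L$, and $F'$ is $L$-Lipschitz;

(c) $\{x:\|\Phi(x)\|\le2\|\Phi(x^0)\|\}\subseteq[-R,R]^n$.

The following growth property is essentially known; see [14].

**Lemma 2.1.** *Let $m_i=\min\{x_i-l_i,\max\{x_i-u_i,F_i(x)\}\}$ be the natural residual. Then $c_p^2|m_i|\le|\Phi_i(x)|\le16|m_i|$.*

**Proof.** Let $a\le b$. If $a\ge0$, then $-\phi_p(a,b)\ge-\phi_p(a,a)=c_pa$. If $a<0$, then $\phi_p(a,b)\ge-a$. Also $|\phi_p(a,b)|\le4|a|$, by the Lipschitz property and $\phi_p(0,b^+)=0$. Thus $-\phi_p(a,b)=k\min\{a,b\}$ with $k\in[c_p,4]$. Apply this twice in (1). □

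So all values of $p$ measure accuracy in equivalent ways. For a bounded box and large $R$, condition (c) holds for every $x^0\in[l,u]$.

## 3. Derivative estimates for the smoothing function

In this section $0<\varepsilon\lesssim1$, $x\in[-R-1,R+1]^n$, and $F$ satisfies Definition 2.1(a),(b). Write
$$A=-\partial_a\psi=1-g(a)r^{1-p},\qquad B=-\partial_b\psi=1-g(b)r^{1-p}.$$
We call $A$ and $B$ the *weights* of the arguments $a$ and $b$. Put $q=\min\{1,p-1\}$ and $\Gamma(a)=\operatorname{sign}(a)\log(1+|a|/\varepsilon)$.

**Lemma 3.1.** *The following statements and their symmetric counterparts hold.*

*(a) $0<A<2$, $A+B\ge c_p$, and*
$$A\ge\frac{p-1}{p}\,\frac{|b|^p+\varepsilon^p}{r^p},\qquad A\gtrsim(1+a^+/\varepsilon)^{-p}.$$

*(b) If $\Gamma(a)$ and $\Gamma(b)$ change by $O(\zeta)$, where $\zeta\lesssim1$, then $\log A$ and $\log r$ change by $O(\zeta^q)$.*

**Proof.** (a) The bound $A<2$ is clear, and $A+B\ge c_p$ follows from Hölder's inequality. With $s=(|b|^p+\varepsilon^p)/r^p$, concavity gives $A\ge1-(1-s)^{(p-1)/p}\ge\frac{p-1}ps$. Finally, $s\ge(1+|a|/\varepsilon)^{-p}$, and $A\ge1$ when $a\le0$.

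(b) By homogeneity take $\varepsilon=1$. For $a\ne0$,
$$\partial_aA=-(p-1)|a|^{p-2}(|b|^p+1)r^{1-2p},\qquad \partial_bA=(p-1)g(a)g(b)r^{1-2p}.$$
Part (a) gives $|\partial_a\log A|\le p|a|^{p-2}r^{1-p}$ and $|\partial_b\log A|\le p|b|^{p-1}/(|b|^p+1)$. Since $da/d\Gamma(a)=1+|a|\le2r$,
$$\Big|\frac{\partial\log A}{\partial\Gamma(a)}\Big|\lesssim\big(1-e^{-|\Gamma(a)|}\big)^{p-2}\lesssim1+|\Gamma(a)|^{q-1},\qquad \Big|\frac{\partial\log A}{\partial\Gamma(b)}\Big|\lesssim1 .$$
The corresponding derivatives of $\log r$ are bounded. Integration proves (b). □

In row $i$ of (1), let $(A_1,B_1)$ and $(A_2,B_2)$ be the weights of the outer and inner evaluations of $\psi$. An evaluation with infinite first argument has weights $(0,1)$. The *arguments of row $i$* are the arguments of the remaining evaluations, viewed as functions of $x$. The Jacobian with respect to $x$ is
$$\Psi'(x)=-(P+QF'(x)),$$
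where $P$ and $Q$ are diagonal with
$$P_i=A_1+B_1A_2,\qquad Q_i=B_1B_2 .$$
As in interior-point analysis [15], we use a scaled norm. For $d\in\mathbb R^n$ and $y=F'(x)d$, let
$$\|d\|_x^2=\sum_i\Big(\frac{P_i}{Q_i}d_i^2+\frac{Q_i}{P_i}y_i^2\Big).$$

**Proposition 3.1.** *The following hold.*

*(a) $P_i,Q_i\le6$, $P_i+Q_i\ge c_p^2$ and $P_iQ_i\gtrsim\varepsilon^p$.*

*(b) $\|d\|_x\le\|(PQ)^{-1/2}\Psi'(x)d\|$ and $\|d\|\lesssim\varepsilon^{-p/2}\|d\|_x$. In particular, $\Psi'(x)$ is nonsingular.*

*(c) Every argument $a$ satisfies $|a'(x)d|\lesssim(1+|a|/\varepsilon)^{p/2}\|d\|_x$.*

**Proof.** The first two assertions of (a) follow from Lemma 3.1(a). Moreover $P_i\ge A_1$ and $P_i\ge(A_1+B_1)A_2/2\ge c_pA_2/2$. Hence $P_i\gtrsim(1+|a|/\varepsilon)^{-p}$ for each finite $a\in\{x_i-l_i,\ u_i-x_i\}$.

We claim that $Q_i\gtrsim(1+|F_i|/\varepsilon)^{-p}$. This is immediate for a one-sided bound. For two finite bounds,
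$$w_i\le2|x_i-l_i|+2F_i^++\varepsilon .$$
If $w_i\le0$, then $B_1\ge1$. Otherwise, this inequality and Lemma 3.1(a) give $B_1\gtrsim(1+F_i^+/\varepsilon)^{-p}$. Since $B_2\gtrsim(1+(-F_i)^+/\varepsilon)^{-p}$, the claim follows.

All arguments are bounded, so $P_i,Q_i\gtrsim\varepsilon^p$. One of $P_i,Q_i$ is at least $c_p^2/2$, which proves (a).

Part (b) follows from (a), monotonicity and the identity
$$\|(PQ)^{-1/2}\Psi'(x)d\|^2=\|d\|_x^2+2d^TF'(x)d .$$

For (c), note that $P_id_i^2+Q_iy_i^2\lesssim\|d\|_x^2$. The lower bounds on $P_i$ and $Q_i$ settle all arguments except $w_i$. For $w_i$, use Lemma 3.1(a) and
$$B_1(w_i'd)^2=B_1(A_2d_i+B_2y_i)^2\le4(P_id_i^2+Q_iy_i^2).\qquad\square$$

## 4. Smoothing algorithm and complexity results

Let $H(x,\varepsilon)=\frac12\|\Psi(x,\varepsilon)\|^2$.

**Algorithm 4.1** ([4,5]).

(S.0) Fix $\rho,\alpha\in(0,1)$, $\eta\in(0,\frac12]$, $\sigma\in(0,\frac{1-\alpha}2)$, $\theta\in(0,\frac\alpha{2\kappa}]$ and $\nu>0$. Put $\beta_0=\|\Phi(x^0)\|$ and $\varepsilon_0=\theta\beta_0$.

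(S.1) Stop if $\Phi(x^k)=0$. Otherwise solve $\Psi'(x^k,\varepsilon_k)d^k=-\Phi(x^k)$.

(S.2) Put $x^{k+1}=x^k+t_kd^k$, where $t_k$ is the largest $t\in\{1,\rho,\rho^2,\dots\}$ such that
$$H(x^k+td^k,\varepsilon_k)-H(x^k,\varepsilon_k)\le-\sigma t\|\Phi(x^k)\|^2.\tag{2}$$

(S.3) If
$$0<\|\Phi(x^{k+1})\|\le\max\{\eta\beta_k,\ \alpha^{-1}\|\Phi(x^{k+1})-\Psi(x^{k+1},\varepsilon_k)\|\},\tag{3}$$
put $\beta_{k+1}=\|\Phi(x^{k+1})\|$ and choose $\varepsilon_{k+1}$ by one of the rules below. Otherwise keep $\beta_k$ and $\varepsilon_k$. Increase $k$ and return to (S.1).

*Rule (P):* $\varepsilon_{k+1}=\theta\beta_{k+1}$.

*Rule (J):* choose any $\varepsilon_{k+1}\in(0,\min\{\theta\beta_{k+1},\varepsilon_k/2\}]$ such that
$$\operatorname{dist}\big(\Psi'(x^{k+1},\varepsilon_{k+1}),\,\partial_C\Phi(x^{k+1})\big)\le\nu\beta_{k+1}.\tag{4}$$
Here the rows of the matrices in $\partial_C\Phi$ range over the Clarke gradients of the $\Phi_i$.

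Rule (J) is the rule analysed in [4,5]. The implementation in [5] drops (4), and rule (P) is then the largest admissible choice. We use the constants of [4], which guarantee descent. The version printed in [5] omits the factor $\beta_0$ from $\varepsilon_0$ and has $\sqrt n$ in place of $\kappa$. Our restriction $\eta\le\frac12$ includes the value $0.01$ used there.

Let $N_p(\tau)$ be the supremum over $\mathcal M$ of the first index $k$ with $\|\Phi(x^k)\|\le\tau$. In the rest of this section we use rule (P). A *phase* is a maximal run of iterations with the same values $\beta$ and $\varepsilon=\theta\beta$.

**Lemma 4.1.** *In each phase, $\eta\beta\le\|\Phi(x^k)\|\le2\beta$ and $\sum_kt_k\lesssim1$. The next phase has $\beta'\le\beta/2$. Moreover, there is $c_0\in(0,1)$ such that (2) holds whenever $t\le c_0$ and*
$$\max_{0\le s\le t}\|(\Psi'(x^k+sd^k)-\Psi'(x^k))d^k\|\le c_0\varepsilon.\tag{5}$$

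**Proof.** At the first iterate of the phase, $\|\Phi\|=\beta$ and $\|\Phi-\Psi\|\le\alpha\beta/2$. At later iterates (3) fails. Hence $\|\Phi\|\ge\eta\beta$ and $\|\Phi-\Psi\|\le\alpha\|\Phi\|$ throughout the phase.

Since $H$ decreases, $\|\Phi\|\le\beta+2\kappa\varepsilon\le2\beta$. Summing (2) gives $\sum t_k\lesssim1$. By (3), $\beta'\le\max\{\eta\beta,\kappa\varepsilon/\alpha\}\le\beta/2$.

Under (5), $\Psi(x^k+td^k)=\Psi-t\Phi+e$ with $\|e\|\le c_0t\varepsilon$. Since $\Psi^T\Phi\ge(1-\alpha)\|\Phi\|^2$, the left side of (2) is at most $-t(1-\alpha)\|\Phi\|^2+O(c_0t\varepsilon^2)$. Now use $\|\Phi\|\asymp\varepsilon$ and $\sigma<1-\alpha$. □

In particular, the line search terminates, all iterates lie in $[-R,R]^n$, and $\varepsilon\lesssim1$. Put
$$T=\varepsilon^{2p-1},\qquad W=\varepsilon^{1-p/2},\qquad v=\varepsilon^{-\max\{p/2,\,p-1\}} .$$
Then $Tv\lesssim1$, and Proposition 3.1 gives
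$$\|d^k\|_{x^k}\lesssim W,\qquad \|d^k\|^2\lesssim\varepsilon^{2-2p}=\varepsilon/T.\tag{6}$$

**Lemma 4.2.** *Let $x=x^k$ and $d=d^k$. There is $c_1>0$ such that, for $0\le s\le c_1T$ and every argument $a$,*
$$\|d\|_{x+sd}\lesssim W,\qquad \Big|\frac{d}{ds}\Gamma(a(x+sd))\Big|\lesssim v,\tag{7}$$
$$\|(\Psi'(x+sd)-\Psi'(x))d\|\lesssim(sv)^qW+s\varepsilon/T.\tag{8}$$

**Proof.** For small $c_1$, the segment lies in $[-R-1,R+1]^n$ by (6). Consider a subinterval $[0,s]$ on which every weight stays within a factor $2$ of its initial value. On it,
$$\|d\|_{x+sd}\lesssim\|d\|_x+\varepsilon^{-p/2}s\|d\|^2\lesssim W.$$
By Proposition 3.1(c),
$$|d\Gamma(a)/ds|\lesssim(W/\varepsilon)(1+|a|/\varepsilon)^{p/2-1}\lesssim v .$$
Lemma 3.1(b) now shows that the weights change by factors $1+O((sv)^q)$. For small $c_1$ these factors lie strictly between $1/2$ and $2$. By continuity, the estimates hold on all of $[0,c_1T]$.

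Row $i$ of the vector in (8) is therefore bounded by a constant times
$$(sv)^q\big(P_i|d_i|+Q_i|(F'(x)d)_i|\big)+s\|d\|^2,$$
and (6) gives (8). □

For $p\ge2$ we have $vW\lesssim\varepsilon/T$. For $p<2$, a direct calculation gives
$$(Tv)^{p-1}W=\varepsilon\cdot\varepsilon^{-(1-3(p-1)^2)/2}.\tag{9}$$
Thus, when $p\ge p_0$, the right side of (8) is $O((s/T)^q\varepsilon)$, and Lemma 4.1 gives $t_k\gtrsim T$.

For $p<p_0$, estimating each step separately gives only the exponent $p^2/(2p-2)$, which is unbounded as $p\downarrow1$. The next lemma, proved in the Appendix, shows that such short steps cannot occur too often.

**Lemma 4.3.** *Let $1<p<p_0$. There is $c_2>0$ such that any run of consecutive iterations in one phase with $\sum t_k\le c_2T$ has $O(\varepsilon^{-\delta_p})$ members.*

**Theorem 4.1.** *Under rule (P), for every $p>1$ and $0<\tau\le1$,*
$$N_p(\tau)\lesssim\tau^{-(2p-1)-\delta_p}.$$

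**Proof.** If $p\ge p_0$, a phase has $O(1/T)$ iterations, because $t_k\gtrsim T$ and $\sum t_k\lesssim1$.

If $p<p_0$, divide a phase into blocks, closing each block as soon as the sum of its step sizes exceeds $c_2T$. There are $O(1/T)$ blocks. Lemma 4.3 applies to each block with its last iteration removed.

In both cases a phase has $O(\beta^{-(2p-1)-\delta_p})$ iterations. Only phases with $\beta>\tau$ are needed, and $\beta$ at least halves from one phase to the next. Summing the geometric series proves the theorem. □

## 5. Worst-case examples

In this section we assume
$$n\ge3,\qquad l_i=-5,\qquad u_i\in\{5,+\infty\},\qquad L,R\ge6.\tag{10}$$
This includes a cube and, after translation, the NCP. For $i>3$ we always take $F_i(x)=x_i$ and $x_i^0=0$, so these coordinates never move.

Fix an odd $C^\infty$ function $\chi$ that vanishes on $[-3,3]$, increases strictly on $[3,\infty)$, and satisfies $|\chi'|,|\chi''|\le1$. We write $\Delta$ for an increment between two points.

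**Lemma 5.1.** *(a) If $x_iF_i(x)\ge0$, then $|\Phi_i(x)|\ge c_p^2\min\{5,|F_i(x)|\}$.*

*(b) If $|x_i|\le4$, $|F_i(x)|\le5h$ and $0\le\varepsilon\le5h$, then, as $h\to0$,*
$$\Psi_i=-F_i+O(h^p),\qquad P_i=O(h^p),\qquad Q_i=1+O(h^{p-1}).$$
*Between two such points, $\Delta\Psi_i=-(1+o(1))\Delta F_i+O(h^p)\Delta x_i$.*

**Proof.** Part (a) follows from Lemma 2.1. For $a\ge1$ and $b,\varepsilon=O(h)$, we have $\psi(a,b)=-b+O(h^p)$, $A=O(h^p)$ and $B=1+O(h^{p-1})$. Apply this twice in (1). The last assertion is the mean value theorem in the two scalar variables $(x_i,F_i)$. □

**Theorem 5.1.** *Assume (10) and let $p>1$. There is $c>0$ such that, for every sufficiently small $\tau$, some $(F,x^0)\in\mathcal M$ has the following properties. The map $F$ is $C^\infty$ and strongly monotone, the solution is $0$, and under either rule*
$$\|\Phi(x^k)\|>\tau\quad\text{and}\quad\|x^k\|\ge2\qquad\text{for all }k\le c\,\tau^{-(2p-1)}.$$

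**Proof.** Put
$$h=\tau/3,\qquad b=\frac6{\rho(1-\rho)},\qquad \mu=Kh^p,$$
where $K$ is a large constant. Choose an even integer $m$ such that $\lambda=1/m$ lies in $[K\mu,2K\mu]$. Constants in $O(\cdot)$ do not depend on $K$. Terms $o(\cdot)$ refer to $h\to0$ with $K$ fixed.

*Step 1: a base map and a closed polygon.* Let $S$ be odd, smooth and nondecreasing, with $S=1$ on $[1,\infty)$. Let $V$ be even and smooth, with
$$0\le V\le5,\qquad |V'|\le1,\qquad |V''|=O(1/\lambda),\qquad V(s)=|s|\ \text{ for }\lambda\le|s|\le4 .$$
Define a planar map by
$$\bar F_1=S(x_1)\big(h+b\mu V(x_2)\big)+\mu x_1+\chi(x_1),\qquad \bar F_2=b^2\mu x_2+\chi(x_2).$$
It is strongly monotone, since
$$y^T\bar F'y\ge\mu\big(y_1^2-b|y_1y_2|+b^2y_2^2\big)\ge\tfrac\mu2\|y\|^2 .$$

For $0\le j\le m$ define the nodes
$$z^j=(-3+j\lambda,\ 2(-1)^j\lambda),\qquad z^{m+1+j}=(3-j\lambda,\ 2(-1)^j\lambda),$$
and extend the sequence with period $2m+2$. Each edge $s^j=z^{j+1}-z^j$ is either *short*, equal to $\lambda(\pm1,\pm4)$, or *long*, equal to $(\pm5,0)$. At $z^j$,
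$$\bar F_1=-\operatorname{sign}(s_1^j)\big(h+2b\mu\lambda+\mu|z_1^j|\big),\qquad \bar F_2=O(\mu\lambda).$$

Take $F_3(x)=x_3$ and $x^0=(z^0,4h,0,\dots,0)$. The map $(F_1,F_2)$ will agree with $\bar F$ at all nodes. Thus $\beta_0=(\sqrt{17}+o(1))h$ and $\varepsilon_0$ are already determined. So are the first two components of $\Phi$, $P$ and $Q$ at the nodes.

*Step 2: prescribing the Newton directions.* Let $\bar t_j$ be the power of $\rho$ such that
$$\mu|s_1^j|\le\bar t_jh<\mu|s_1^j|/\rho.\tag{11}$$
Then $\bar t_j=o(1)$. We work in the plane and drop the index $j$. The Newton direction at $z$ equals $s/\bar t$ exactly when $F'(z)\hat s=\mu y$, where
$$\hat s=\frac{s}{|s_1|},\qquad y=\frac{Q^{-1}(\bar t\,\Phi-Ps)}{\mu|s_1|}.$$
By Lemma 5.1(b), $y=\gamma\operatorname{sign}(s_1)e_1+O(1/K)+o(1)$ with $\gamma\in[1,1/\rho)$. Hence $\langle\hat s,y\rangle\ge\frac12$ for large $K$ and small $h$. The matrix
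$$M=\frac{\langle\hat s,y\rangle I+y\hat s^T-\hat sy^T}{\|\hat s\|^2}$$
satisfies $M\hat s=y$ and $\|M\|\le6/\rho$. Its symmetric part is at least $I/34$.

Let $\bar M=\bar F'(z)/\mu$. It has rows $(1,\pm b)$ and $(0,b^2)$, so $\|M-\bar M\|\le C_0$, where $C_0$ depends only on $\rho$. Fix a smooth $\vartheta:[0,\infty)\to[0,1]$ such that

- $\vartheta=1$ near $0$;
- $\vartheta(r)=0$ for $r\ge\min\{1,1/\rho-1\}$;
- $|r\vartheta'(r)|\le1/(68C_0)$ for all $r$.

Such a function exists because $\int_0^1dr/r$ diverges. Define $(F_1,F_2)$ by adding to $\bar F$, for each of the $2m+2$ nodes, the term
$$\mu\,\vartheta(\|x-z\|/\lambda)\,(M-\bar M)(x-z).$$
These corrections live on disjoint open discs. They preserve the values at the nodes and give $F'(z)=\mu M$.

On each disc, the Jacobian is the sum of $\mu((1-\vartheta)\bar M+\vartheta M)$, a nonnegative diagonal matrix, and a matrix of norm at most $\mu/68$. Thus $F$ is strongly monotone with modulus at least $\mu/68$. The Lipschitz constant of $F'$ is at most $1+o(1)+O(\mu/\lambda)\le2$. Also $F(0)=0$ and $\|F'(0)\|\le2$.

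If $|x_i|\ge4$, Lemma 5.1(a) bounds $|\Phi_i(x)|$ below by a positive constant. Since $\beta_0=O(h)$, it follows that $(F,x^0)\in\mathcal M$.

*Step 3: the step $\bar t_k$ passes (2).* Suppose that $x^k=(z^k,\xi,0,\dots,0)$ with $3h\le\xi\le4h$, and that $\varepsilon_k=\varepsilon_0$. Then
$$d^k=\big(s^k/\bar t_k,\,-(1+o(1))\xi,\,0,\dots,0\big),\qquad \|\Phi(x^k)\|^2=(1+o(1))(h^2+\xi^2).$$
For a trial step $t$, let $E_i$ be the change in $\frac12\Psi_i^2$. We always have $E_i\ge\Psi_i\,\Delta\Psi_i$.

Take $t=\bar t_k$. By Lemma 5.1(b), $|\Psi_1|$ changes by at most $2\mu|s_1^k|$. For a long edge, this follows by applying $\Psi_1=-F_1+O(h^p)$ at both ends. Hence $E_1\le3th^2$ by (11).

Next, $\Psi_2=o(h)$ at both ends and $\Delta\Psi_2=O(\mu|s_1^k|)$, so $E_2=o(th^2)$. Finally, $E_3=-(1+o(1))t\xi^2$. Since $\sigma<\frac12$ and $\xi\ge3h$,
$$3h^2-\xi^2+\sigma(h^2+\xi^2)\le-h^2 .$$
Thus (2) holds.

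*Step 4: every longer step fails.* Let $t=\Lambda\bar t_k\le1$ with $\Lambda\ge1/\rho$, and let $x'$ be the trial point. It lies outside all the discs.

If the edge is long, then $|x_1'|\ge5/\rho-2>3$. If the edge is short and $\Lambda\lambda>1$, then $|x_2'|=(4\Lambda-2)\lambda>3.5$. In both cases Lemma 5.1(a) bounds $\|\Phi(x')\|$ below by a positive constant, so (2) fails.

It remains to treat a short edge with $\Lambda\lambda\le1$. Then $1\le|x_1'|\le3$, the first coordinate keeps its sign, and $|x_2'|\le4$. Hence $|F_1|$ increases by
$$4b\mu(\Lambda-1)\lambda-\mu\Lambda\lambda\ge(24/\rho-1)\mu\Lambda\lambda .$$
By Lemma 5.1(b) and (11), $|\Psi_1|$ increases by at least $22\mu\Lambda\lambda/\rho\ge22th$. Thus $E_1\ge21th^2$, while
$$E_3\ge-(1+o(1))t\xi^2\ge-17th^2 .$$
If $\Lambda\lambda\le\frac34$, then $|x_2'|\le3$ and $E_2\ge-o(h)\,O(\mu\Lambda\lambda)$. If $\Lambda\lambda>\frac34$, then $E_2\ge-\frac12\Psi_2^2=-O(h^{2p})$, whereas $th^2\ge\frac34\mu h$. In either case $E_2\ge-o(th^2)$. So $H$ increases and (2) fails.

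*Step 5: counting.* We have shown that $t_k=\bar t_k$, that the first two coordinates move to $z^{k+1}$, and that
$$(1-2\bar t_k)\xi\le x_3^{k+1}\le\xi .$$
As long as $x_3^{k+1}\ge3h$, we have $\|\Phi(x^{k+1})\|>3h>\eta\beta_0$ and $\|\Phi-\Psi\|=O(h^p)$. Hence (3) fails and $\varepsilon$ is unchanged.

The induction therefore continues while $\sum\bar t_k\le\frac18$. By (11), one period of $2m+2$ iterations contributes at most $12\mu/(\rho h)$ to this sum. The number of iterations is thus at least a positive constant times
$$\frac{h}{\mu\lambda}\ge\frac{h^{1-2p}}{2K^3}.$$
All these iterates have $|x_1^k|\ge2$. □

**Corollary 5.1.** *Assume (10) and use rule (P). As $\tau\downarrow0$,*
$$N_p(\tau)\asymp\tau^{-(2p-1)}\qquad\text{for every }p\ge p_0 .$$
*Moreover, $N_p(\tau)=o(N_{p'}(\tau))$ whenever $1<p<p'$ and $p'\ge p_0$.*

**Proof.** Combine Theorems 4.1 and 5.1. The function $2p-1+\delta_p$ equals $5p-2-\frac32p^2$ on $(1,p_0]$, so it is strictly increasing on $(1,\infty)$. □

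We now turn to rule (J). A single nearly degenerate coordinate can force the smoothing parameter to be tiny for all coordinates.

**Theorem 5.2.** *Assume (10) and let $p>1$. There is $\tau_0>0$ with the following property. For every $N$ there is $(F,x^0)\in\mathcal M$, with $F$ smooth and strongly monotone, such that every run under rule (J) satisfies*
$$\|\Phi(x^k)\|>\tau_0\qquad(0\le k\le N).$$

**Proof.** We take $F_i(x)=f_i(x_i)$. The parameters $h_0,t,\delta,\zeta$ below are chosen in this order, each sufficiently small. Only $t,\delta,\zeta$ depend on $N$.

*Step 1: the third coordinate.* Let $x_3^0=h_0$, and first take $f_3(s)=s$. By Lemma 5.1(b), a full Newton step with $\varepsilon=\theta|\Phi_3(h_0)|$ leads to a point $h_1=o(h_0)$.

If $h_1=0$, perturb $f_3$ slightly near $h_0$, changing $f_3'(h_0)$ but not $f_3(h_0)$. We may therefore assume $h_1\ne0$, with $f_3'\ge\frac12$ and $|f_3''|\le1$. Put $\tau_0=|\Phi_3(h_1)|/2$. We fix $h_0$ so small that
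$$3\tau_0<\eta|\Phi_3(h_0)|,\qquad 3\nu\tau_0<\frac{1-c_p}2,\qquad 3\tau_0<c_p^2\min\{5,\chi(3/\sqrt\rho)\}.\tag{12}$$

*Step 2: the first two coordinates.* Let $z=3\sqrt\rho$, and let $t$ be a power of $\rho$ with $Nt\le\frac18$. Take $f_1=\delta S_\delta+\chi$, where $S_\delta$ is smooth, $S_\delta(0)=0$ and $S_\delta(\pm z)=\pm1$. Prescribe
$$S_\delta'(\pm z)=\frac{t|\Phi_1|/(2z)-P_1}{\delta Q_1},$$
with the right side evaluated at $\pm z$ and $\varepsilon=0$. By Lemma 5.1(b), these slopes tend to $t/(2z)>0$ as $\delta\to0$. We can therefore choose $S_\delta$ with $\inf S_\delta'>0$, and with first and second derivatives bounded independently of $\delta$. For $\varepsilon=0$, a Newton step of size $t$ then maps $\pm z$ to $\mp z$.

Take $f_2(s)=s+5$ and $x_2^0=-5+\zeta$. For any $x_1^0\in[-3,0]$, Lemmas 2.1 and 5.1(a) show that $(F,x^0)\in\mathcal M$.

*Step 3: the first iteration.* As $\delta,\zeta\to0$, we have $\varepsilon_0\to\theta|\Phi_3(h_0)|>0$ and $d_1^0,d_2^0\to0$, uniformly in $x_1^0\in[-3,0]$. The full step reduces $\frac12\Psi_3^2$ by $(\frac12+o(1))h_0^2$. Since $\sigma<\frac12$, it passes (2).

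By the intermediate value theorem, we can choose $x_1^0$ so that $x_1^1=-z$. Moreover, $x_3^1\to h_1$ and $\|\Phi(x^1)\|\to2\tau_0$. Thus (3) holds by (12).

As $a=x_2+5\downarrow0$, formula (1) gives
$$\Phi_2=-(c_p+o(1))a,\qquad \partial\Phi_2/\partial x_2\to-c_p .$$
On the other hand, for every $\varepsilon>0$,
$$-\partial\Psi_2/\partial x_2\ge A_1\ge1-(a/\varepsilon)^{p-1}.$$
Since $c_p<1$, these relations first show that $0<x_2^1+5<\zeta$. Next apply them to the $(2,2)$ entry in (4). By (12),
$$(\zeta/\varepsilon_1)^{p-1}\ge(1-c_p)/3 .$$
Hence $\varepsilon_1=O(\zeta)$. Rule (J) never increases $\varepsilon$, so $\varepsilon_k=O(\zeta)$ for all $k\ge1$.

*Step 4: the limit process.* Consider the coordinates $(x_1,x_3)$ with $\varepsilon=0$, starting from $x_1=-z$ and $x_3$ close to $h_1$.

Any trial step longer than $t$ gives $|x_1|\ge2z/\rho-z\ge3/\sqrt\rho$. It fails (2) strictly, by (12) and Lemma 5.1(a).

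The step $t$ changes $\frac12\Phi_1^2$ by $O(\delta^2)$. It changes $\frac12\Phi_3^2$ by $-(1+o(1))t\Phi_3^2$, where $o(1)$ refers to $t\to0$. For small $\delta$ it therefore passes (2) strictly. Thus $x_1$ alternates between $\pm z$, and each step multiplies $|\Phi_3|$ by at least $1-2t$. In particular, $|\Phi_3|>1.4\,\tau_0$ for $N$ steps.

Finally, let $\zeta\to0$ with the other parameters fixed. Since $P_2+Q_2\ge c_p^2$, we have $|d_2^k|\lesssim|x_2^k+5|$. The second coordinate therefore contributes $O(\zeta)$ to $\Phi$ and $\Psi$ at all points tested in iterations $1,\dots,N$.

The Newton equations for $x_1$ and $x_3$ are nonsingular and continuous in $(x,\varepsilon)$ at the iterates of the limit process. Only finitely many line-search comparisons occur, and all of them are strict. By induction on $k$, every run with small $\zeta$ takes the same step sizes as the limit process and stays arbitrarily close to it. This proves the theorem. □

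**Remark 5.1.** Dropping (4) does have a local cost. Let $F(x)=x$ on $[0,\infty)$ and $x^0>0$. Here $d=-c_px/(2A)$, where
$$A=1-\big(2+(\varepsilon/x)^p\big)^{-(p-1)/p}.$$
Under rule (P), Lemma 4.1 gives $\varepsilon\ge\theta c_px/2$. Hence $2A\ge c_p+c$ for a constant $c>0$, and
$$x^{k+1}\ge\frac{c}{c_p+c}\,x^k\qquad\text{for all }k.$$
So without (4), superlinear convergence can fail at a degenerate solution.

## 6. Conclusions

On the class $\mathcal M$ with the boxes (10), the smoothing Newton method with proportional smoothing has worst-case exponent exactly $2p-1$ for $p\ge1+1/\sqrt3$. For smaller $p$ we have shown only that the exponent lies between $2p-1$ and $5p-2-\frac32p^2$. This is enough to separate every $p\in(1,2]$ from every $p>2$, in agreement with the experiments in [5]. Our constants depend on $p$, so the bounds do not exclude the slowdown observed there near $p=1$.

The Jacobian consistency test cannot be dropped without risking the loss of superlinear convergence. Imposing it, however, rules out any uniform iteration bound on this class. The exact exponent for $1<p<1+1/\sqrt3$ remains open.

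## Appendix. The proof of Lemma 4.3

Number the iterations of the run $0,\dots,m-1$. All implied constants below are independent of $c_2$, which we take small. Let $\Omega$ be the union of the segments
$$\{x^k+sd^k:0\le s\le t_k/\rho\},\qquad 0\le k<m .$$
A bar denotes a value at the first point of the run. Put $\omega=(c_2Tv)^{p-1}$.

By (7), each $\Gamma(a)$ varies by $O(c_2Tv)$ on $\Omega$. Hence $|a-\bar a|\lesssim c_2Tv\,\bar r$, where $r$ belongs to the evaluation of $\psi$ in which $a$ occurs. By Lemma 3.1(b), all weights and all $r$ stay within a factor $2$ of their initial values. Since $g$ is $(p-1)$-Hölder continuous, the function
$$G_a=g(a)/\bar r^{\,p-1}$$
has oscillation $O(\omega)$ on $\Omega$.

Call $a$ *small* if $|\bar a|\le\bar r/2$. The weight of a small argument is $\gtrsim1$ on $\Omega$. Every other argument satisfies $|a|\ge\bar r/4$ on $\Omega$.

In row $i$, put
$$\gamma_a=\begin{cases}(\bar P_i\bar Q_i)^{-1/2}&\text{for an outer argument,}\\ \bar B_1(\bar P_i\bar Q_i)^{-1/2}&\text{for an inner argument.}\end{cases}$$
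Because its weight is bounded below, a small argument satisfies
$$\gamma_a|a'(x)d|\lesssim\frac{P_i|d_i|+Q_i|(F'(x)d)_i|}{\sqrt{P_iQ_i}}\lesssim\|d\|_x\qquad(x\in\Omega,\ d\in\mathbb R^n).\tag{13}$$

On the $k$th segment, dots denote derivatives in $s$, $\Delta$ denotes the change from $s=0$, and maxima are over $0\le s\le t_k/\rho$. Write $\dot a_k=\dot a(0)$ and define
$$e_{a,k}=\max|\Delta\dot a|,\qquad Z_k=\sum_{a\text{ small}}\gamma_a|\dot a_k|\max|\Delta G_a|,\qquad Y_k=Z_k+t_kW/T .$$

*Step 1: variation along one segment.* Consider an evaluation of $\psi$ with arguments $a,b$. By (7) and Proposition 3.1(c), both have speed $O(U)$, where $U=(\bar r/\varepsilon)^{p/2}W$. Therefore
$$|\Delta A|\lesssim|\Delta G_a|+t_kU/\bar r .$$
If $a$ is not small, then also $|\Delta G_a|\lesssim t_kU/\bar r$. The same estimates hold for $B$ and $b$. Since $U^2/\bar r\lesssim\varepsilon^{2-2p}=\varepsilon/T$,
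$$|\dot a_k\Delta A|+|\dot b_k\Delta B|\lesssim\sum_{a^*\in\{a,b\}\text{ small}}|\dot a^*_k|\,|\Delta G_{a^*}|+t_k\varepsilon/T .$$
Moreover, $|\Delta\dot F_i|\lesssim t_k\varepsilon/T$ by (6). Applying these bounds first to the inner and then to the outer evaluation gives
$$\bar B_1|\Delta\dot w_i|+|\Delta\dot\Psi_i|\lesssim\sqrt{\bar P_i\bar Q_i}\,Z_k+t_k\varepsilon/T.\tag{14}$$
If $w_i$ is a small argument, then $\bar B_1\gtrsim1$. Together with $\bar P_i\bar Q_i\gtrsim\varepsilon^p$, this shows that
$$\gamma_ae_{a,k}\lesssim Y_k\qquad\text{for every small }a.\tag{15}$$

*Step 2: variation of the direction.* For $k\le m-2$,
$$\Psi'(x^{k+1})(d^{k+1}-d^k)=\Phi(x^k)-\Phi(x^{k+1})-\big(\Psi'(x^{k+1})-\Psi'(x^k)\big)d^k .$$
Here $\|\Phi(x^k)-\Phi(x^{k+1})\|\lesssim t_k\|d^k\|\lesssim t_k\varepsilon/T$. Proposition 3.1(b) and (14) give $\|d^{k+1}-d^k\|_{x^{k+1}}\lesssim Y_k$. By (13) and (15), every small argument therefore satisfies
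$$\gamma_a|\dot a_{k+1}-\dot a_k|\lesssim Y_k,\qquad \gamma_a|\dot a_{m-1}|\lesssim W.\tag{16}$$

*Step 3: summation by parts.* Fix a small argument $a$ and write $G_k=G_a(x^k)$. We claim that there are constants $C_1,C_2$ such that
$$|\dot a_k|\max|\Delta G_a|\le C_1(G_{k+1}-G_k)\dot a_k+C_2\,\omega\,e_{a,k}.\tag{17}$$

Suppose first that $e_{a,k}\le|\dot a_k|/2$. Then $a(x^{k+1})-a(x^k)$ has the sign of $\dot a_k$, and
$$\max|\Delta a|\le(3/\rho)\,|a(x^{k+1})-a(x^k)| .$$
The elementary estimate $|g(a+s)-g(a)|\asymp|s|(|a|+|s|)^{p-2}$ then gives (17) with the first term alone.

Otherwise $|\dot a_k|<2e_{a,k}$. In this case the left side of (17) and $|(G_{k+1}-G_k)\dot a_k|$ are both $O(\omega e_{a,k})$. This proves the claim.

Summation by parts gives
$$\sum_{k=0}^{m-1}(G_{k+1}-G_k)\dot a_k=(G_m-G_0)\dot a_{m-1}-\sum_{k=0}^{m-2}(G_{k+1}-G_0)(\dot a_{k+1}-\dot a_k).$$
Multiply (17) by $\gamma_a$ and sum over $k$ and over the small arguments. Using (15), (16) and $\sum t_k\le T$, we obtain
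$$\sum_kZ_k\lesssim\omega\Big(W+\sum_kY_k\Big)\lesssim\omega\Big(W+\sum_kZ_k\Big).$$
Since $Tv\lesssim1$, a small $c_2$ makes $\omega$ small enough to absorb the last sum. Hence $\sum_kZ_k\lesssim\omega W$.

*Step 4: counting.* For small $c_2$ we have $t_k/\rho\le c_0<1$. The step $t_k/\rho$ was therefore tried and rejected, so (5) fails for it. By (14),
$$\varepsilon\lesssim Z_k+t_k\varepsilon/T\qquad(0\le k<m).$$
Summing and using (9) gives
$$m\lesssim1+\omega W/\varepsilon\lesssim\varepsilon^{-\delta_p}.\qquad\square$$
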